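Claude

*Autonomous unpublished manuscript*

*Research Article*

# Iterated-Logarithm Asymptotics of the Online Split-Complex Gradient Algorithm

The weights produced by the online split-complex gradient algorithm need not stay bounded. We determine their asymptotic form for a two-layered complex-valued network with $L$ inputs and hyperbolic tangent activation. For every training set and every initial weight, the weights converge once at most $2L-1$ mutually orthogonal terms are subtracted. These terms grow like $\log t$, $\log\log t$, and so on, where $t$ is the sum of the learning rates used so far. The bound $2L-1$ is attained. When the weights diverge, we also find the exact asymptotics of the error. No convexity, separability, or condition on the stationary points is assumed. The XOR problem is solved explicitly as an example.

## 1. Introduction

A split-complex neuron applies a real sigmoid separately to the real and imaginary parts of its input. One such neuron already solves the XOR problem [2]. It is commonly trained by the online split-complex gradient (OSCG) algorithm, which corrects the weights after each example.

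Zhang, Xu, and Wang [1], following the real-valued analysis in [3], proved that the gradient of the error tends to zero during this training. They also stated that the weights converge if there are finitely many stationary points. The proof of this second statement requires a bounded weight sequence, and bounded runs are now well understood through the Łojasiewicz inequality [4]. Boundedness can fail, however. In the XOR example of [1] itself, the error has no stationary point and every run diverges (see Section 5). We therefore ask what the weights do when they do not converge.

Divergent gradient iterations have mostly been studied for classification losses. For separable data and monotone losses with an exponential tail, Soudry et al. [5] showed that the weights follow the maximum-margin vector at logarithmic speed. In degenerate cases they obtained a sum of iterated logarithms with a bounded remainder. See [6] for stochastic updates, [7] for nonseparable data with convex losses, and [8] for iterated logarithms in convex gradient flows from representation theory. Margin maximization and convergence in direction are known for homogeneous and nearly homogeneous networks once the data are separated [9–11]. Recent preprints prove finite spherical length and non-oscillation for gradient trajectories of general definable potentials [12, 13]. These concern the shape of an exact trajectory rather than its speed. The square error of a sigmoidal neuron can have exponentially many local minima [14], and we know of no growth law that covers it.

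We obtain such a law for all training sets, with a remainder that tends to zero. Two ideas are borrowed. Combining Euler's identity with a normalized margin goes back to [9, 10], and controlling a trajectory through a discrete set of asymptotic exponents goes back to [15]. Here an approximate Euler identity is proved rather than assumed. It follows from an estimate on normal vectors in the spirit of logarithmic limit sets [16], and it remains available after each divergent term is removed.

Section 2 fixes the model and the algorithm. The results are stated in Section 3 and proved in Section 4. Section 5 treats the XOR problem, and Section 6 concludes.

## 2. Network Structure and Learning Method

The network has $L$ inputs, one output neuron, and a weight vector $\mathbf w=\mathbf w^R+i\mathbf w^I\in\mathbb C^L$. Its output on $\mathbf z\in\mathbb C^L$ is $f(U^R)+if(U^I)$, where $U^R+iU^I=\sum_l w_lz_l$. The training examples are $\{\mathbf z^q,d^q\}_{q=1}^Q\subset\mathbb C^L\times\mathbb C$, with $\mathbf z^q=\mathbf x^q+i\mathbf y^q$.

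We identify $\mathbf w$ with $\theta=(\mathbf w^R,\mathbf w^I)\in\mathbb R^n$, where $n=2L$. Inner products and orthogonality always refer to $\mathbb R^n$. Put
$$a_{2q-1}=(\mathbf x^q,-\mathbf y^q),\qquad a_{2q}=(\mathbf y^q,\mathbf x^q),\qquad d_{2q-1}+id_{2q}=d^q. \tag{2.1}$$
The vectors $a_{2q-1}$ and $a_{2q}$ are orthogonal and have equal length. The square error is
$$E(\theta)=\sum_{j=1}^{2Q}\mu_j(a_j\cdot\theta),\qquad \mu_j(u)=\tfrac12\,(f(u)-d_j)^2. \tag{2.2}$$
Let $E_q$ be the sum of the terms with $j=2q-1$ and $j=2q$. Starting from any $\theta^0$, the OSCG algorithm is
$$\theta^{mQ+q}=\theta^{mQ+q-1}-\eta_m\nabla E_q(\theta^{mQ+q-1}),\qquad m\ge0,\quad 1\le q\le Q. \tag{2.3}$$
We make two assumptions.

**(H1)** The activation is $f=\tanh$.

**(H2)** The rates satisfy $\eta_m>0$, $\sum_m\eta_m=\infty$, and $\eta_m=O(m^{-\alpha})$ for some $\alpha\in(1/2,1)$.

Write $t_m=\eta_0+\dots+\eta_{m-1}$. The rule used in [1],
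$$\frac1{\eta_{m+1}}=\frac1{\eta_m}+N, \tag{2.4}$$
satisfies (H2) for all $\eta_0,N>0$, and gives $t_m=N^{-1}\log m+O(1)$. The $l$-fold iterated logarithm is denoted by $\log^{(l)}$.

## 3. Main Results

We state four lemmas and then the theorems. The proofs are given in Section 4.

"Definable" means definable with parameters in $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and all real power functions. We use the following known facts.

**Lemma 3.1** (see [17, 18]). *A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A positive definable function $\varphi$ on a half-line is eventually $C^1$, and there are $c>0$ and $\lambda\in\mathbb R$ such that $\varphi(X)\sim cX^\lambda$ and $X\varphi'(X)/\varphi(X)\to\lambda$ as $X\to\infty$.*

Call a $C^1$ function $h$ on an open set $D\subset\mathbb R^n$ *admissible* if
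$$\{(e^{\theta_1},\dots,e^{\theta_n},e^{h(\theta)}):\theta\in D\}$$
is definable. In that case $\nabla h$ is a definable function of $(e^{\theta_1},\dots,e^{\theta_n})$.

Each $e^{a\cdot\theta}$ is a product of real powers of the $e^{\theta_l}$, and $\exp$ and $\log$ are definable on compact subintervals of their domains. Hence the bounded function $-E$ is admissible. Moreover, if $h$ is admissible, then so are $h-a\cdot\theta$ and, on $\{c-1<h<c\}$, the function $-\log(c-h)$.

The next lemma says that the graph of $h$ is almost tangent to each direction in which it escapes. Denote a point of the graph and the unit normal there by
$$\Theta=(\theta,h(\theta)),\qquad \nu=\frac{(\nabla h(\theta),-1)}{\sqrt{1+\|\nabla h(\theta)\|^2}}.$$

**Lemma 3.2.** *Let $h$ be admissible and let $b_1,\dots,b_k\in\mathbb R^{n+1}$. Suppose that, along a sequence of points of $D$,*
$$\Theta=s_1b_1+\dots+s_kb_k+o(s_k),\qquad s_k\to+\infty,\qquad s_l/s_{l+1}\to+\infty\quad(l<k). \tag{3.1}$$
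*Then there is $\varepsilon>0$ such that eventually $|\nu\cdot b_l|\le e^{-\varepsilon s_l}$ for all $l$. The same holds for a family of points indexed by an unbounded set of times.*

It yields an approximate Euler identity and a lower bound on the gradient.

**Lemma 3.3.** *For each admissible $h$ there are $c,C>0$ such that, on $D$,*
$$|\theta\cdot\nabla h-h|\le C(1+\|\nabla h\|), \tag{3.2}$$
$$\|\nabla h\|\ge c\quad\text{whenever }|h|\ge C. \tag{3.3}$$

We shall remove the divergent directions one at a time. Let $e_1,\dots,e_k$ be orthonormal, where $k\ge0$, and let $P$ be the orthogonal projection onto their orthogonal complement. Let $H$ be admissible, and let $\theta(t)$, $t\ge t_*$, be a locally Lipschitz curve in its domain. Put
$$\sigma_l=e_l\cdot\theta,\qquad \zeta=P\theta,\qquad g=P\nabla H(\theta).$$
We call these data a *stage of depth $k$* if the following conditions hold as $t\to\infty$. Estimates on derivatives are meant almost everywhere.

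**(S1)** $H(\theta)=o(t)$, and $\dot\zeta=g+O(t^{-\beta})$ for some $\beta>1$.

**(S2)** If $k\ge1$, then $\zeta=o(t)$, the ratio $\sigma_k/t$ has a finite positive limit, $\sigma_l/\sigma_{l+1}\to+\infty$ for $l<k$, and $|\dot\sigma_l|\le e^{o(\sigma_l)}(1+\|g\|)$ for $l\le k$.

**Lemma 3.4.** *In every stage, $H(\theta(t))$ has a finite limit $H_\infty$ and $\int^\infty\|g\|^2dt<\infty$. Either $\zeta(t)$ converges, or there is a vector $v=Pv\ne0$ with the following properties.*

1. *$H(\theta(t))$ is eventually strictly increasing, $t\,(H_\infty-H(\theta))\to\|v\|^2$, and $v\cdot\theta-\|v\|^2\log t$ converges.*
2. *$\zeta/\log t\to v$, and $t\,\nabla H(\theta(t))\to v$ along some sequence of times tending to infinity.*
3. *After a change of time $\tau\sim\|v\|^2\log t$, the curve forms a stage of depth $k+1$ with $e_{k+1}=v/\|v\|$ and a new admissible function.*

The main theorem follows by iteration.

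**Theorem 3.5.** *Assume (H1) and (H2). For every training set and every $\theta^0$, there are $k\ge0$, nonzero mutually orthogonal vectors $v_1,\dots,v_k$, and a vector $\theta^*$ such that*
$$\theta^{mQ+q}=v_1\log t_m+v_2\log^{(2)}t_m+\dots+v_k\log^{(k)}t_m+\theta^*+o(1) \tag{3.4}$$
*as $m\to\infty$, for $0\le q\le Q$. The error has a limit $E_\infty$. If $k=0$, then $\nabla E(\theta^*)=0$. If $k\ge1$, then $E(\theta^{mQ})$ is eventually strictly decreasing and*
$$E(\theta^{mQ})-E_\infty\sim\frac{\|v_1\|^2}{t_m}. \tag{3.5}$$

Under (2.4), the weights therefore either converge or grow like $v_1\log\log m$. In the second case the excess error is asymptotic to $N\|v_1\|^2/\log m$. In both cases the network output converges on every input $\mathbf z\in\mathbb C^L$, since each linear form in (3.4) has a limit in $[-\infty,\infty]$.

Next we describe the leading term.

**Theorem 3.6.** *Assume (H1) and (H2), and fix the training set.*

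1. *Only finitely many values of $E_\infty$ and $v_1$ occur as the initial weights and learning rates vary.*
2. *If $|d_j|<1$ for all $j$, then $k=0$.*
3. *If $E_\infty=0$ and $|d_j|=1$ for some $j$, then $k\ge1$, and $v_1$ is the shortest vector $v$ satisfying*
$$a_j\cdot v=0\quad(|d_j|<1),\qquad d_j\,a_j\cdot v\ge\tfrac14\quad(|d_j|=1). \tag{3.6}$$

Orthogonality alone allows $2L$ terms in (3.4). The pairing (2.1) of a split-complex neuron removes exactly one.

**Theorem 3.7.** *In Theorem 3.5, $k\le2L-1$. Each value $0,1,\dots,2L-1$ occurs for a suitable training set and initial weight, with learning rates of the form (2.4).*

## 4. Proofs

The positive constants $\varepsilon,c,C$ may change from line to line.

*Proof of Lemma 3.2.* A family violating the conclusion contains a sequence violating it, so it suffices to treat sequences. We use induction on $k$. If $k>1$, then (3.1) also holds with $k-1$ in place of $k$. The conclusion is thus known for $l<k$, and in particular $|\nu\cdot b_l|\le e^{-s_k}$ eventually for these $l$.

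Suppose that it fails for $l=k$. Along a subsequence we then have $|\nu\cdot b_k|^{-1}\le e^{o(s_k)}$. Let $\Pi$ be the orthogonal projection onto $\{b_1,\dots,b_{k-1}\}^\perp$. For $s\in\mathbb R$, define
$$D_s=\{\theta\in D:\ \nu\cdot b_k\ne0,\ \ |\nu\cdot b_l|\le e^{-s}\text{ for }l<k\},$$
$$M(s,\theta)=\max\bigl\{\exp\|\Pi(\Theta-sb_k)\|_\infty,\ |\nu\cdot b_k|^{-1}\bigr\}.$$
These are definable in the variables $e^s,e^{\theta_1},\dots,e^{\theta_n}$. Hence $M_0(s)=\inf_{\theta\in D_s}M(s,\theta)\ge1$ is a definable function of $e^s$. It is finite for arbitrarily large $s$, and therefore on a half-line. Along our subsequence, $M_0(s_k)\le e^{o(s_k)}$. Its exponent $\lambda$ in Lemma 3.1 is thus zero, so $M_0$ is bounded for large $s$.

Select definably a point $\theta(s)\in D_s$ with $M(s,\theta(s))\le2M_0(s)$. Applying Lemma 3.1 to the exponentials of the coordinates of $\Theta(s)$ shows that $\Theta'(s)$ converges to some vector $b$. Since $\Pi(\Theta(s)-sb_k)$ is bounded, $b-b_k$ lies in the span of $b_1,\dots,b_{k-1}$.

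The curve $\Theta(s)$ lies on the graph, so $\nu\cdot\Theta'(s)=0$. Also $\nu\cdot b_l\to0$ for $l<k$. It follows that $\nu\cdot b_k\to0$, which contradicts the boundedness of $M(s,\theta(s))$. $\square$

*Proof of Lemma 3.3.* Every sequence of graph points has a subsequence of the form
$$\Theta=s_1b_1+\dots+s_kb_k+O(1),$$
with $k\ge0$ and scales as in (3.1). Indeed, if the sequence is unbounded, pass to a subsequence with $\|\Theta\|\to\infty$ and $\Theta/\|\Theta\|\to b_1$. Put $s_1=\Theta\cdot b_1$, and repeat with the component orthogonal to $b_1$.

By Lemma 3.2, $\nu\cdot\Theta$ is bounded along this subsequence. Hence it is bounded on the whole graph, which gives (3.2).

If $|h|\to\infty$ along the sequence, then some $b_l$ has a nonzero last coordinate. Since $\nu\cdot b_l\to0$, we cannot have $\nabla h\to0$. This gives (3.3). $\square$

*Proof of Lemma 3.4.* All estimates are for large $t$.

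**Step 1: the limit of $H$.** Let $h$ be admissible, with $h(\theta(t))=o(t)$ on some set of times. If $k\ge1$, apply Lemma 3.2 with $b_l=(e_l,0)$ and $s_l=\sigma_l$. After absorbing the components $e_l\cdot\nabla h$ on the right, we obtain
$$|e_l\cdot\nabla h|\le e^{-\varepsilon\sigma_l}(1+\|P\nabla h\|),\qquad 1\le l\le k, \tag{4.1}$$
on that set. Taking $h=H$ and using (S1) and (S2) gives
$$\frac{d}{dt}H(\theta)=g\cdot\dot\zeta+\sum_{l}(e_l\cdot\nabla H)\,\dot\sigma_l\ge\tfrac12\|g\|^2-Ct^{-2\beta}. \tag{4.2}$$
Thus $H(\theta)$ has a limit $H_\infty\in(-\infty,\infty]$. If it were infinite, (3.3) and (4.1) would give $\|g\|\ge c$. Then $H(\theta)\ge ct$, contrary to (S1). So $F(t)=H_\infty-H(\theta(t))$ tends to zero, and
$$\tfrac12\int_t^\infty\|g\|^2\le F(t)+Ct^{1-2\beta}. \tag{4.3}$$

**Step 2: a new parameter.** Fix $\gamma\in(1,\beta)$. Call $t$ *slow* if $F(t)>t^{-\gamma}$, and *fast* otherwise. If $t'$ is the first fast time in $[2^r,2^{r+1}]$, then (4.3) and the Cauchy–Schwarz inequality give
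$$\int_{t'}^{2^{r+1}}\|g\|\,dt\le C\,2^{r(1-\gamma)/2}.$$
Summing over $r$ and using (S1), we obtain
$$\int_{\rm fast}\|\dot\zeta\|\,dt<\infty. \tag{4.4}$$

Let $h=-\log(H_\infty-H)$ on $\{H_\infty-1<H<H_\infty\}$, and put
$$s(t)=-\log\max\{F(t),t^{-\gamma}\}.$$
Then $s\to\infty$ and $s\le\gamma\log t$.

At slow times, $s=h(\theta)$ and (4.1) applies to $h$. There we put $p=P\nabla h(\theta)=e^sg$. By (3.3) and (4.1), $\|p\|\ge c$. We also have $t^{-\beta}\le e^{-\beta s/\gamma}$ and $(e_l\cdot\nabla h)\dot\sigma_l=O(e^{-\varepsilon t}\|p\|^2)$. Hence, at slow times,
$$\dot\zeta=e^{-s}\bigl(p+O(e^{-\varepsilon s})\bigr),\qquad \dot s=e^{-s}\|p\|^2\bigl(1+O(e^{-\varepsilon s})\bigr). \tag{4.5}$$
At almost every fast time, $\dot s=\gamma/t$. So $s$ is an increasing, locally bi-Lipschitz parameter.

Define $\xi=p/\|p\|^2$ at slow times and $\xi=0$ at fast times. This function is bounded. By (4.4) and (4.5),
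$$\frac{d\zeta}{ds}=\xi+\rho,\qquad \int^\infty\|\rho\|\,ds<\infty, \tag{4.6}$$
$$\frac{dt}{ds}\ge(1+o(1))\,e^s\|\xi\|^2,\quad\text{with equality at slow times}. \tag{4.7}$$

**Step 3: convergence of $\omega=\zeta/s$.** By (4.6), $\omega$ is bounded. At slow times, (3.2) and (4.1) give $\zeta\cdot p=s+O(\|p\|)$. Dividing by $s\|p\|^2$ yields
$$\omega\cdot\xi=\|\xi\|^2+O(1/s),$$
which holds trivially at fast times as well. Since $d\omega/ds=(\xi-\omega+\rho)/s$, it follows that
$$\frac12\frac{d}{ds}\|\omega\|^2=-\frac{\|\omega-\xi\|^2}{s}+O(s^{-2}+\|\rho\|).$$
Consequently $\|\omega\|$ converges and
$$\int^\infty\|\omega-\xi\|^2\,\frac{ds}{s}<\infty. \tag{4.8}$$

If $\|\omega\|\to0$, put $v=0$. Otherwise the limit set $\Omega$ of $\omega$ is a connected subset of a sphere of positive radius about the origin.

Let $v\in\Omega$, say $\omega(s_r)\to v$. By (4.6) and (4.8), $\omega\to v$ uniformly on the intervals $[s_r,2s_r]$, and these intervals contain points at which $\xi\to v$. Those points are slow, because $v\ne0$. Thus each $v\in\Omega$ has a sequence of slow times along which
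$$\omega\to v,\qquad \nabla h(\theta)\to v/\|v\|^2. \tag{4.9}$$

Fix $v\in\Omega$ and consider the admissible function
$$\widetilde H(\theta)=h(\theta)-\frac{v\cdot\theta}{\|v\|^2}. \tag{4.10}$$
If $v'\in\Omega$ differs from $v$, then $v\cdot v'<\|v\|^2$. So $\widetilde H\to\infty$ along the sequence (4.9) belonging to $v'$. By (3.3) for $\widetilde H$, we get $\|v'-v\|/\|v\|^2\ge c$, with $c$ independent of $v'$. Hence $v$ is isolated in $\Omega$, and $\Omega=\{v\}$.

In both cases, $\omega\to v$.

**Step 4: the alternative.** At slow times,
$$(\theta,h(\theta))=\sum_l\sigma_l(e_l,0)+s\,(v,1)+o(s),$$
and $s=o(\sigma_k)$ if $k\ge1$. Lemma 3.2 therefore gives
$$v\cdot p=1+O(e^{-\varepsilon s}\|p\|). \tag{4.11}$$
If $v=0$, this says that $\xi=O(e^{-\varepsilon s})$, and $\zeta$ converges by (4.6).

Suppose that $v\ne0$. By (4.11), $v\cdot\xi=\|\xi\|^2+O(e^{-\varepsilon s})$ at all times. The function $G=\|v\|^2s-v\cdot\zeta$ thus satisfies
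$$\frac{dG}{ds}=\|\xi-v\|^2+O(e^{-\varepsilon s}+\|\rho\|),$$
and so it has a limit in $(-\infty,\infty]$.

At slow times, $G=\|v\|^2\widetilde H(\theta)$. If $G\to\infty$, then (3.3) keeps $\nabla h$ away from $v/\|v\|^2$ at these times. By (4.1), $\xi$ then stays away from $v$ at all times. This forces $G\ge cs$, whereas $G=o(s)$ by Step 3.

Hence $G$ converges and $\int^\infty\|\xi-v\|^2ds<\infty$. By the Cauchy–Schwarz inequality,
$$\int^se^u\|\xi(u)\|^2du\sim\|v\|^2e^s.$$
Now (4.7) gives $t\ge(\|v\|^2+o(1))e^s$. At a fast time, $e^s=t^\gamma$, so all sufficiently late times are slow. Equality then holds in (4.7), and $t\sim\|v\|^2e^s$.

Since $F=e^{-s}$ and $G$ converges, assertion 1 follows. Assertion 2 follows from Step 3, (4.9), and $\nabla H=F\nabla h$.

**Step 5: the next stage.** Put $\tau=\int^tF\,dt$, so that $\tau\sim\|v\|^2\log t\sim\|v\|^2s$. We use the function $\widetilde H$ and the vector $e_{k+1}=v/\|v\|$. Let $\widetilde P$ be the new projection, and let $\tilde g=\widetilde P\nabla\widetilde H=\widetilde Pp$.

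The function $\widetilde H(\theta)$ is bounded, and (4.5) gives $d\zeta/d\tau=p+O(e^{-\varepsilon\tau})$. Applying $\widetilde P$ proves (S1).

For (S2), we have $\widetilde P\theta=o(\tau)$ and $\sigma_{k+1}\sim\tau/\|v\|$. If $k\ge1$, then $\sigma_k/\sigma_{k+1}\to\infty$, because $\sigma_k$ has order $t$. By (4.11), $\|p\|=O(1+\|\tilde g\|)$, which bounds $d\sigma_{k+1}/d\tau$. For $l\le k$, we have $d\sigma_l/d\tau=e^s\dot\sigma_l$, where $e^s=O(t)=e^{o(\sigma_l)}$ and $\|g\|\le\|p\|$. This proves (S2). $\square$

*Proof of Theorem 3.5.* The functions $E_q$ have bounded gradients and Hessians. Within cycle $m$ the weights therefore move by $O(\eta_m)$, and
$$\theta^{(m+1)Q}-\theta^{mQ}=-\eta_m\nabla E(\theta^{mQ})+O(\eta_m^2). \tag{4.12}$$
Let $\theta(t)$ be the piecewise linear curve with $\theta(t_m)=\theta^{mQ}$. By (H2), $t_{m+1}=O(m^{1-\alpha})$. Hence
$$\dot\theta=-\nabla E(\theta)+O(t^{-\beta}),\qquad \beta=\frac{\alpha}{1-\alpha}>1. \tag{4.13}$$
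This is a stage of depth zero with $H=-E$.

Apply Lemma 3.4 repeatedly until the remaining component converges. This takes $k\le n$ steps. It produces nonzero orthogonal vectors $v_1,\dots,v_k$ and times $\tau_0=t,\tau_1,\dots,\tau_k$ such that
$$\tau_l\sim\|v_l\|^2\log\tau_{l-1},\qquad v_l\cdot\theta-\|v_l\|^2\log\tau_{l-1}\ \text{ converges}.$$
By induction, $\log\tau_{l-1}-\log^{(l)}t$ converges. This proves (3.4), for the whole curve $\theta(t)$ as well as for the iterates.

If $k=0$, then $\int^\infty\|\nabla E\|^2dt<\infty$ forces $\nabla E(\theta^*)=0$. If $k\ge1$, the claims about the error are assertion 1 of Lemma 3.4. $\square$

For later use, put $\lambda_j=-t\,\mu_j'(a_j\cdot\theta(t))$. When $k\ge1$, assertion 2 of Lemma 3.4 gives
$$\sum_j\lambda_ja_j\to v_1\quad\text{along a sequence of times tending to infinity}. \tag{4.14}$$

*Proof of Theorem 3.6.* (1) Let $\mathcal C$ be the set of limits of $E$ along sequences on which $\nabla E\to0$. It is compact and contains $E_\infty$. For $E_0\in\mathcal C$, apply (3.3) to the admissible function $-\log|E-E_0|$. We get $\|\nabla E\|\ge c|E-E_0|$ whenever $|E-E_0|$ is small. Thus every point of $\mathcal C$ is isolated, and $\mathcal C$ is finite.

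Fix $E_0\in\mathcal C$ and let $h=-\log(E-E_0)$ on $\{E>E_0\}$. Let $\mathcal V$ be the set of $v\ne0$ for which some sequence satisfies
$$h\to\infty,\qquad \theta/h\to v,\qquad \nabla h\to v/\|v\|^2.$$
By Lemma 3.4, it contains the vector $v_1$ of every divergent run with $E_\infty=E_0$. By (3.3), it is bounded. If it is infinite, choose $u_r\in\mathcal V$ converging to some $v$, with $u_r\ne v$.

We claim that $v\cdot u_r=\|u_r\|^2$ for large $r$. Otherwise, for infinitely many $r$, the product $\nu\cdot(v,1)$ has a nonzero limit along the sequence belonging to $u_r$. From that sequence choose one point with
$$h\ge r,\qquad \|\theta/h-u_r\|\le1/r,\qquad |\nu\cdot(v,1)|\ge e^{-h/r}.$$
The chosen points satisfy $\Theta=h\,(v,1)+o(h)$ and contradict Lemma 3.2.

The claim implies $v\ne0$ and $\|v\|^2-v\cdot u_r=\|v-u_r\|^2>0$. So the function (4.10) tends to infinity along the sequence belonging to $u_r$. By (3.3), $u_r/\|u_r\|^2$ stays away from $v/\|v\|^2$, a contradiction. Hence $\mathcal V$ is finite.

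(2) Suppose that $k\ge1$. If $a_j\cdot v_1\ne0$, then $a_j\cdot\theta$ tends to infinity with the sign of $a_j\cdot v_1$. Since $|d_j|<1$, the derivative $\mu_j'(a_j\cdot\theta)$ eventually has this sign too. Thus $\sum_j\lambda_j\,a_j\cdot v_1\le0$, contrary to (4.14).

(3) Since $E_\infty=0$, we have $|d_j|\le1$ for all $j$. If $|d_j|=1$, then $d_ja_j\cdot\theta\to\infty$, so $k\ge1$. For such $j$,
$$\mu_j\sim2e^{-4d_ja_j\cdot\theta},\qquad d_j\lambda_j\sim4t\mu_j.$$
By (3.5), $t\mu_j$ is bounded. Hence $d_ja_j\cdot v_1\ge1/4$, and $\lambda_j\to0$ if this inequality is strict. If $|d_j|<1$, then $a_j\cdot\theta$ converges, so $a_j\cdot v_1=0$.

Thus $v_1$ satisfies (3.6). For any $v$ satisfying (3.6), relation (4.14) gives
$$(v-v_1)\cdot v_1=\lim\sum_{|d_j|=1}(d_j\lambda_j)\;d_ja_j\cdot(v-v_1)\ge0.$$
This characterizes the shortest vector of the convex set (3.6). $\square$

*Proof of Theorem 3.7.* Suppose that $k=2L$. Then $v_1,\dots,v_k$ is a basis, so (3.4) shows that $b\cdot\theta\to\pm\infty$ for every $b\ne0$. Grouping parallel vectors $a_j$, write
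$$E=\text{const}+\sum_rG_r(b_r\cdot\theta).$$
Here the $b_r$ are pairwise nonparallel, and they are oriented so that $b_r\cdot\theta\to+\infty$.

Each $G_r(u)$ is a sum of terms $\frac12(\tanh\kappa_ju-d_j)^2$ with $\kappa_j\ne0$. Its even part is $\frac12\sum\tanh^2\kappa_ju$ plus a constant, so $G_r$ is not constant. Expanding the hyperbolic tangents in exponentials gives
$$G_r(u)-G_r(\infty)\sim c_re^{-\gamma_ru},\qquad c_r\ne0,\quad\gamma_r>0.$$

The vectors $\gamma_rb_r$ are distinct, so one term, say the first, dominates all the others along the run. Comparison with (3.5) gives $\gamma_1b_1\cdot\theta=\log t+O(1)$. Thus $b_1$ is orthogonal to $v_2,\dots,v_k$, and so it is parallel to $v_1$.

By (2.1), some $b_r$ is orthogonal to $b_1$. For this $r$ we have $b_r\cdot\theta=o(\log t)$, so its term has size $t^{-o(1)}$. This contradicts the dominance of a term of size $1/t$. Hence $k\le2L-1$.

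The value $k=0$ occurs by Theorem 3.6(2). Let $1\le k\le2L-1$. Write $w_1=\vartheta_1+i\vartheta_0$, and let $\vartheta_2,\dots,\vartheta_{2L-1}$ be the real and imaginary parts of the other weights. Take $Q=k$, $\mathbf z^1=(1,0,\dots,0)$, and $d^1=1$. For $2\le q\le k$, take $d^q=1+i$ and $z_1^q=1+2i$. Choose the other entries of $\mathbf z^q$ so that
$$U^{q,R}=\vartheta_1-2\vartheta_0+\vartheta_2+\dots+\vartheta_q.$$
Then $U^{q,I}$ is $2\vartheta_1+\vartheta_0$ plus a linear form in $\vartheta_2,\dots,\vartheta_{2L-1}$.

Letting $\vartheta_1\to\infty$ with the other coordinates zero shows that $\inf E=0$. By (4.12) and Taylor's formula, $E_\infty\le E(\theta^0)+C\sum\eta_m^2$. If $E(\theta^0)$ and $\eta_0$ are small enough, Theorem 3.6(1) therefore gives $E_\infty=0$.

The shortest solution of (3.6) has $\vartheta_1=1/4$ and all other coordinates zero. Consequently
$$\vartheta_0\to0,\qquad \vartheta_1=\tfrac14\log t+O(1),\qquad \vartheta_j=O(\log\log t)\quad(j\ge2).$$
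Put $f_q=e^{-4(\vartheta_1+\dots+\vartheta_q)}=t^{-1+o(1)}$. The imaginary parts of examples $2,\dots,k$ contribute at most $t^{-2+o(1)}$ to the gradient. So (4.13) gives
$$\dot\vartheta_j=\sum_{q=j}^k(8+o(1))f_q+O(t^{-1-\varepsilon}),\qquad j\ge2.$$

Thus $\vartheta_j$ converges for $j>k$ and is eventually increasing for $2\le j\le k$. In particular, $f_q=O(f_j)$ for $q\ge j$. It follows that $\frac{d}{dt}e^{4\vartheta_j}\asymp f_{j-1}$ for $2\le j\le k$, where $\asymp$ denotes equality of order.

Starting from $f_1\asymp1/t$, induction gives
$$e^{4\vartheta_j}\asymp\log^{(j-1)}t,\qquad f_j\asymp\frac1{t\log t\cdots\log^{(j-1)}t}.$$
So $\vartheta_j=\frac14\log^{(j)}t+O(1)$ for $1\le j\le k$, and (3.4) has exactly $k$ divergent terms. $\square$

## 5. Numerical Example

We compute (3.4) for the XOR data used in [1, 2]:
$$(z,d)=(-1-i,\ 1),\quad(-1+i,\ 0),\quad(1-i,\ 1+i),\quad(1+i,\ i).$$
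The second input is a bias equal to $1$. The initial weights are arbitrary.

Let $\bar v\in\mathbb R^4$ correspond to $\mathbf w=(i,1+i)$. Four of the $d_j$ equal $1$ and four equal $0$. Direct calculation gives
$$a_j\cdot\bar v=2d_j,\qquad \|a_j\|^2=\|\bar v\|^2=3,$$
and the $a_j$ with $d_j=0$ span $\bar v^\perp$. Since $\bar v\cdot\nabla E=2\sum_{d_j=1}\mu_j'<0$ everywhere, there is no stationary point. Hence $k\ge1$.

We now work along the sequence (4.14). If $d_j=1$, then $\lambda_j>0$, and
$$2\sum_{d_j=1}\lambda_j\to\bar v\cdot v_1. \tag{5.1}$$
These $\lambda_j$ are therefore bounded. They tend to zero when $a_j\cdot v_1>1/4$. If $d_j=0$, then eventually $\lambda_j\,a_j\cdot v_1\le0$.

Taking the inner product of (4.14) with $v_1$ shows that these nonpositive terms are bounded and that $\|v_1\|^2\le\frac18\bar v\cdot v_1$. Hence $\|v_1\|\le\sqrt3/8$, and $|a_j\cdot v_1|\le3/8$ for all $j$. If $d_j=0$ and $a_j\cdot v_1\ne0$, we would have
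$$|\lambda_j|=t^{1-2|a_j\cdot v_1|+o(1)}\to\infty,$$
which is impossible. So $v_1=c\bar v$ with $c>0$.

Write $\theta=b\bar v+\zeta$, where $\zeta\perp\bar v$ and $\zeta=O(\log\log t)$. The vector $\sum_{d_j=0}\lambda_ja_j$ is bounded. Its inner product with $\zeta$ gives
$$\sum_{d_j=0}\frac{u_j\tanh u_j}{\cosh^2u_j}=O\Bigl(\frac{\log\log t}{t}\Bigr),\qquad u_j=a_j\cdot\zeta.$$
Since $\cosh^2u_j=t^{o(1)}$, we obtain $\zeta\to0$ along the sequence. By (3.4), it follows that $k=1$ and that $\zeta\to0$ along the whole run.

For $d_j=1$ we now have $\lambda_j\sim8te^{-8b}$, so (5.1) reads $64te^{-8b}\to3c$. Since $b-c\log t$ converges, this forces $c=1/8$ and $e^{8b}\sim512t/3$. Every run therefore satisfies
$$\mathbf w^{mQ}=\frac18\log\Bigl(\frac{512\,t_m}{3}\Bigr)\,(i,\ 1+i)+o(1),\qquad E(\mathbf w^{mQ})\sim\frac{3}{64\,t_m}. \tag{5.2}$$

The table evaluates the leading terms of (5.2) for the parameters $\eta_0=0.1$ and $N=1$ of [1]. Its entries come from the formula, not from a simulation.

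| $m$ | $t_m$ | $\frac18\log(512t_m/3)$ | $3/(64t_m)$ |
|---|---|---|---|
| $10^3$ | 4.67 | 0.835 | 0.0100 |
| $10^6$ | 11.56 | 0.948 | 0.0041 |
| $10^{12}$ | 25.38 | 1.047 | 0.0018 |

Both quantities change so slowly that an experiment can suggest convergent weights and a positive limiting error. In fact the weights diverge and the error tends to zero.

## 6. Conclusion

For a two-layered split-complex network with hyperbolic tangent activation, the OSCG weights always converge after finitely many iterated logarithms are subtracted. The largest possible number of these terms is exactly $2L-1$. The leading vector belongs to a finite set determined by the data, and its length gives the exact asymptotics of the excess error. If the real and imaginary parts of all targets lie in $(-1,1)$, the weights themselves converge.

The algorithm enters the proofs only through (4.12) and the bound on the movement within a cycle, so the examples may be reordered in every cycle. Learning rates of order $m^{-1/2}$ or larger, and networks with hidden layers, are not covered by this argument.
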